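\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\alg}{\texttt{RobustCascade}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of Dependence in Combinatorial Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of combinatorial cascading bandits assumes that the weights of items are independent. We determine the cost of a small violation of this assumption. Suppose that the distribution of the weights is within total variation distance $\eta$ of a product distribution, that solutions contain at most $K$ out of $L$ items, where $L$ is large, and that the horizon is $n = L^d$. For the conjunctive objective, we prove that the minimax regret over arbitrary feasible sets is of order $n \min\{1, \eta K / d\}$. Thus dependence of order $1 / K$ defeats every agent with a polynomial horizon. With any constant amount of dependence, learning takes $L^{\Omega(K)}$ steps, even if one solution almost always succeeds and all others almost always fail. The disjunctive objective, which behaves in the same way under independence, turns out to be robust. Its minimax regret is $\eta n$ up to a factor of $\log(1 / \eta)$, and an efficient algorithm attains this on every feasible set. Routing through $K$ stages of parallel links lies strictly in between. There the optimal factor on $\eta$ at polynomial horizons is $\sqrt{K}$.
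\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a combinatorial cascading bandit \cite{kveton15combinatorial}, an agent repeatedly picks a tuple of at most $K$ out of $L$ items from a given feasible set. Every item has a random binary weight, and the agent is told only where the first zero in its tuple is. In routing, a zero is a failed link and the agent wants none. This is the \emph{conjunctive} objective. In recommendation, a zero stands for a click and the agent wants at least one. This is the \emph{disjunctive} objective. When the weights are independent, the same methods solve both problems, and the regret is well understood \cite{kveton15combinatorial,wang17improving,liu22batch,vial22minimax}.

Independence never holds exactly. Links share ducts and power supplies, and users who like one movie tend to like its sequel. Kveton \etal~\cite{kveton15combinatorial} name independence as their strongest assumption. They also report that their algorithm does well in a recommendation experiment that violates it, and they leave the explanation open. We ask how much dependence can be tolerated. If the true distribution is within total variation distance $\eta$ of a product distribution, then the product model predicts the reward of every solution up to $\eta$. So one may hope that an agent loses only $O(\eta)$ per step.

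Whether this is so depends on the objective and on the feasible set. The table shows the order of the optimal regret per step at horizon $n = L^d$. All entries are capped at one. The ranges of the parameters are given in Corollary~\ref{cor:minimax} and Theorem~\ref{thm:series}.

\begin{center}
\begin{tabular}{lll} \hline
Objective & Feasible set & Regret per step \\ \hline
Disjunctive & arbitrary & $\eta$, up to a factor of $\log(1 / \eta)$ \\
Conjunctive & series network & $\eta \sqrt{K}$, for $\eta \geq 1 / K$ and a large constant $d$ \\
Conjunctive & arbitrary & $\eta K / d$ \\ \hline
\end{tabular}
\end{center}

Our main result is the lower bound in the last row. It says that a union bound over the items of a solution is essentially the best that any agent can do, whatever its computational power. The difficulty in proving it is that the weights are drawn from a fixed distribution, which cannot see the chosen solution. We construct a feasible set on which rare common-cause failures cancel, exactly and for all solutions at once, the information that the independent failures carry about the best solution.

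Section~\ref{sec:problem} defines the problem and our algorithm, \alg. Section~\ref{sec:analysis} states the upper and lower bounds and explains the ideas behind them. Section~\ref{sec:related} reviews earlier work. Complete proofs are in the appendices.

\section{Cascading Bandits with Dependent Weights}
\label{sec:problem}

Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, $n \geq 2$, and $0 < \eta \leq 1 / 2$.

\subsection{Setting}

Let $E$ be a set of at most $L$ items, and let the \emph{feasible set} $\Theta$ be any set of tuples of at most $K$ distinct items. The weights $\mathbf{w}_1, \dots, \mathbf{w}_n$ are drawn i.i.d.\ from an unknown distribution $P$ on $\{0, 1\}^E$. At time $t$, the agent chooses $\mathbf{A}_t \in \Theta$ and observes $\mathbf{O}_t$, the position of the first item of $\mathbf{A}_t$ with zero weight. If there is no such item, $\mathbf{O}_t = \infty$. For a set or tuple of items $B$, let
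\[
  f(B, w) = \prod_{e \in B} w(e)\,, \qquad F(B) = \E_{\mathbf{w} \sim P} f(B, \mathbf{w})\,.
\]
Under the conjunctive objective, the optimal solution $A^\ast$ maximizes $F$ over $\Theta$. The \emph{gap} of $A$ is $\Delta_A = |F(A^\ast) - F(A)|$, and the \emph{regret} is $R(n) = \E \sum_{t \leq n} \Delta_{\mathbf{A}_t}$. Both refer to the true distribution $P$.

Let $\cP_\eta$ be the set of distributions within total variation distance $\eta$ of some product distribution. The agent knows $\Theta$, $n$, and $\eta$. For $P \in \cP_\eta$, we fix such a product distribution $Q$, denote its mean by $\bar{w}$, and write
\begin{equation}
  P = Q + \nu^+ - \nu^-\,,
  \label{eq:decomposition}
\end{equation}
where $\nu^+$ and $\nu^-$ are the positive and negative parts of $P - Q$. Each has mass at most $\eta$. Moreover, $\nu^- \leq Q$ and $\nu^+ \leq P$.

\subsection{\alg\ Algorithm}

Like \texttt{CombCascade} \cite{kveton15combinatorial}, our algorithm keeps an optimistic weight $U(e)$ for each item and maximizes the product of these weights. Under dependence, the apparent weight of an item changes with the items that precede it. Therefore \alg\ does not pool observations from different solutions. It works in \emph{phases}. In each phase, it repeats one solution until the feedback refutes one of the optimistic weights, and then corrects that weight (Algorithm~\ref{alg:robust}). The confidence radius after $m$ steps of a phase is $c_m = \sqrt{1.5 \log(n) / m}$. Each phase needs one linear optimization over $\Theta$, with weights $\log U(e)$.

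\begin{algorithm}[t]
\caption{\alg\ for the conjunctive objective.}
\label{alg:robust}
\begin{algorithmic}
\STATE $\forall e \in E: U(e) \gets 1$
\FOR{each phase, until $n$ steps have been taken}
  \STATE $A = (a_1, \dots, a_{|A|}) \gets \argmax_{A' \in \Theta} f(A', U)$
  \FOR{$m = 1, 2, \dots$}
    \STATE Choose $A$ and observe the feedback
    \STATE $\forall k \in \{0, \dots, |A|\}: \hat{S}_k \gets$ the fraction of the $m$ steps of this phase with $\mathbf{O}_t > k$
    \STATE $\forall k \in \{1, \dots, |A|\}: r_k \gets U(a_k) \hat{S}_{k - 1} - \hat{S}_k$
    \IF{$r_k \geq 2 \eta + 4 c_m$ for some $k$}
      \STATE For one such $k$, set $U(a_k) \gets U(a_k) - r_k / (2 \hat{S}_{k - 1})$ and end the phase
    \ENDIF
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update moves $U(a_k)$ halfway to $\hat{S}_k / \hat{S}_{k - 1}$, and so $U$ stays in $[0, 1]^E$. We also run the algorithm with a \emph{block size} $b \geq 1$. In this case, we cut each solution $A$ into $\lceil |A| / b \rceil$ blocks of at most $b$ consecutive items, and treat each block $B$ as one item with weight $f(B, \mathbf{w}_t)$.

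\subsection{Disjunctive Objective}

As in \cite{kveton15combinatorial}, we replace each weight by its complement, so that a click is a zero. This preserves $\cP_\eta$. The feedback is then $\mathbf{O}_t$ again, and $A^\ast$ \emph{minimizes} $F$. The disjunctive variant of \alg\ starts from $U = 0$, chooses a minimizer of $f(A, U)$, and applies the same update when
\[
  -r_k \geq 4 c_m \quad \text{and} \quad \hat{S}_k \geq \theta + c_m\,, \qquad \text{where } \theta = 10 \eta \log(e / \eta)\,.
\]

\section{Analysis}
\label{sec:analysis}

We treat arbitrary feasible sets in Sections~\ref{sec:upper} and \ref{sec:lower}, and series networks in Section~\ref{sec:routing}. The bounds are compared in Section~\ref{sec:discussion}.

\subsection{Upper Bounds}
\label{sec:upper}

\begin{theorem}
\label{thm:conjunctive}
For the conjunctive objective, any $\Theta$, and any $P \in \cP_\eta$, \alg\ with block size $b$ satisfies
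\[
  R(n) \leq \lceil K / b \rceil \big(3 \eta n + C \sqrt{L^b n} \log n\big)\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conjunctive}. Each update removes a third of the error of one weight, so there are few phases. While a phase lasts, each block contributes $O(\eta + c_m)$ to the gap.
\end{proof}

For the disjunctive objective, $\eta$ is not multiplied by $K$.

\begin{theorem}
\label{thm:disjunctive}
For the disjunctive objective, any $\Theta$, and any $P \in \cP_\eta$, \alg\ satisfies
\[
  R(n) \leq C \eta \log(e / \eta)\, n + C K^{3 / 2} \sqrt{L n} \log n\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:disjunctive}. An optimistic agent is harmed only by errors that make $A^\ast$ look worse than it is. An event of probability $\eta$ can add $K$ zeros to $A^\ast$, which is harmful for the conjunctive objective. But it can remove only zeros that were already there, and a relevant prefix of $A^\ast$ has few of them. So optimism holds in aggregate, although it may fail for individual items.

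\begin{lemma}
\label{lem:optimism}
Let $A^\ast$ minimize $F$, and let $U \in [0, 1]^E$. Suppose that every item $e$ with $U(e) > 0$ is the last item of a prefix $(B, e)$ of a feasible solution such that $F(B \cup \{e\}) \geq \theta$ and $U(e) \leq F(B \cup \{e\}) / F(B)$. Then $f(A^\ast, U) \leq F(A^\ast) + 3 \theta$.
\end{lemma}

The algorithm maintains the hypothesis of this lemma with high probability.
\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

Our hard instances use a classical model of common-cause failures \cite{marshall67multivariate}. A \emph{shock measure} $\Lambda$ assigns a mass $\Lambda(Z) \geq 0$ to each set $Z \subseteq E$. Each set $Z$ fires independently with probability $1 - e^{-\Lambda(Z)}$, and an item has zero weight if and only if it lies in a set that fires. We denote this distribution by $P_\Lambda$. The \emph{hazard} $h_k(\Lambda, A)$ is the total mass of the sets that first meet $A$ at position $k$. It is linear in $\Lambda$, and it determines the feedback, since
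\begin{equation}
  F(a_1, \dots, a_k) = \exp\Big[- \sum_{j \leq k} h_j(\Lambda, A)\Big]\,.
  \label{eq:hazard}
\end{equation}
If $\Lambda_0$ is supported on singletons, then $P_{\Lambda_0}$ is a product distribution. If, in addition, $\Lambda$ has total mass at most $\eta$, then $P_{\Lambda_0 + \Lambda} \in \cP_\eta$, because no set of $\Lambda$ fires with probability at least $e^{-\eta}$.

\begin{theorem}
\label{thm:lower}
Let $d \geq 1$ be an integer, $K \geq 1100 d$, and $L \geq (2 K)^{5 d}$. There is a feasible set on which, for every $n \leq L^d$:
\begin{enumerate}
\item[(a)] Every agent for the conjunctive objective has $R(n) \geq c n \min\{1, \eta K / d\}$ for some $P \in \cP_\eta$. This $P$ can be chosen so that $F(A^\ast) \geq 1 - \eta$ and $F(A) \leq e^{-\eta K / (625 d)} F(A^\ast)$ for all $A \neq A^\ast$.
\item[(b)] Every agent for the disjunctive objective has $R(n) \geq c \eta n$ for some $P \in \cP_\eta$.
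\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. A solution lists the rows of a symmetric bivariate polynomial twice, first as a \emph{header} and then as a \emph{body}. Body items outside of a planted solution $A^\ast$ fail independently at a small rate. This is easy to learn, because the hazard drops wherever the chosen solution agrees with $A^\ast$. We add shocks that fill in these drops exactly, for every solution except $A^\ast$.

A shock can test the header, by failing those solutions that do not pass the test. The position of that failure would leak information. The next lemma removes the leak by adding decoys.

\begin{lemma}
\label{lem:decoy}
Let $E_1, E_2, \dots$ be disjoint sets such that the $k$-th item of every solution is in $E_k$. Let $i_1 < \dots < i_r$ and $T_j \subseteq E_{i_j}$. Define
\[
  Z_0 = T_1 \cup \dots \cup T_r\,, \qquad Z_j = (E_{i_j} \setminus T_j) \cup T_{j + 1} \cup \dots \cup T_r \quad (1 \leq j \leq r)\,.
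\]
For every solution $A$ and every $j$, exactly one of $Z_0, \dots, Z_r$ first meets $A$ at position $i_j$. Exactly one of them does not meet $A$.
\end{lemma}

So a test of $r$ header items costs mass $r + 1$, and this cost defines a submultiplicative norm on functions of the solution. The key step concerns the fraction $G$ of rows that agree with $A^\ast$. A counting identity and Grothendieck's inequality show that $G - G^2$ has norm $O(d / K)$. Solving this quadratic by a power series gives a function of norm $O(d / K)$ that equals $G$ on all solutions except $A^\ast$. As a result, shocks of mass $O(d / K)$ hide a constant gap.
\end{proof}

\subsection{Network Routing}
\label{sec:routing}

A \emph{series network} has $K$ stages $E_1, \dots, E_K$ of parallel links, $L$ links in total, and $\Theta = E_1 \times \dots \times E_K$. The agent can now mix two paths, which helps, but only up to a point.

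\begin{theorem}
\label{thm:series}
Consider the conjunctive objective on a series network.
\begin{enumerate}
\item[(a)] Some agent has $R(n) \leq C (\eta \sqrt{K} + \sqrt{\eta}) n + (L / \eta)^C \log n$ for all $P \in \cP_\eta$.
\item[(b)] Let $d \geq 1$ be an integer, $K \geq 256 d^2$, and $n \leq L^d$, and let each stage have $q \geq K^3$ links. Then every agent has $R(n) \geq c n \min\{1, \eta \sqrt{K} / d\}$ for some $P \in \cP_\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:series}. A rare event that makes many links of a path look bad must fail them together. This shows up in the second derivative of the reward in the direction of that path. The agent in (a) follows the gradient, with a bonus for this curvature. In (b), shocks cancel the gradient, and Lemma~\ref{lem:decoy} lets us cancel the next $2 d - 1$ derivatives at a similar cost.
\end{proof}

\subsection{Discussion}
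\label{sec:discussion}

Let $R^\wedge(n)$ and $R^\vee(n)$ denote $\sup_\Theta \inf_{\text{agent}} \sup_{P \in \cP_\eta} R(n)$ for the conjunctive and disjunctive objectives, respectively.

\begin{corollary}
\label{cor:minimax}
Let $2 \leq d \leq K / 1100$ be an integer, $L \geq (2 K)^{5 d}$, $n = L^d$, and $\eta \geq n^{-1 / 8}$. Then
\[
  c \min\Big\{1, \frac{\eta K}{d}\Big\} \leq \frac{R^\wedge(n)}{n} \leq C \min\Big\{1, \frac{\eta K}{d}\Big\}\,, \qquad
  c \eta \leq \frac{R^\vee(n)}{n} \leq C \eta \log \frac{e}{\eta}\,.
\]
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. In Theorem~\ref{thm:conjunctive}, take $b = \lfloor d / 2 \rfloor$, so that $\lceil K / b \rceil \leq 4 K / d$ and $\sqrt{L^b n} \log n \leq n^{3 / 4} \log n \leq C \eta n$. In Theorem~\ref{thm:disjunctive}, use $K \leq n^{1 / 20}$ and $L \leq n^{1 / 2}$.
\end{proof}

Three consequences stand out. First, any conjunctive regret bound of the form $\mathrm{poly}(K, L)\, n^{1 - c} + \alpha(K) \eta n$ must have $\alpha(K) = \Omega(K)$. The hard instances have a nearly perfect solution, which is the most favorable case for the bounds of \cite{kveton15combinatorial}.

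Second, take $\eta = 0.01$ and let $d$ be a small constant fraction of $K$. Then one solution succeeds with probability at least $0.99$, all others succeed with probability below $0.01$, and learning needs $L^{\Omega(K)}$ steps. Up to a constant in the exponent, this is the cost of trying all tuples.

Third, the fixed order of the items is responsible for this. The product of $K$ bits is uniformly approximated, to any constant accuracy, by a polynomial of degree $O(\sqrt{K})$ \cite{linial90approximate,nisan94degree}. An agent with semi-bandit feedback, or one that may reorder its tuple, can estimate $F$ on all subsets of that size of feasible solutions. It therefore reaches constant accuracy in $L^{O(\sqrt{K})}$ steps for any $P$. So the near equivalence of cascade and semi-bandit feedback found in \cite{kveton15combinatorial} does not survive dependence.

Our results have limitations. Theorem~\ref{thm:lower} needs $L \geq (2 K)^{5 d}$, which is polynomial in $K$ only for constant $d$. Our agents need an upper bound on $\eta$, and we did not optimize the factors of $K$ in the $\sqrt{n}$ terms. The agent in Theorem~\ref{thm:series}(a) is not computationally efficient.

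\section{Related Work}
\label{sec:related}

Cascading bandits were introduced in \cite{kveton15cascading} and extended to arbitrary feasible sets in \cite{kveton15combinatorial}. Wang and Chen \cite{wang17improving} removed the inverse of the optimal reward from the bounds of the latter paper. Vial \etal~\cite{vial22minimax} and Liu \etal~\cite{liu22batch} removed the polynomial dependence on $K$. These results need independent weights. Radlinski \etal~\cite{radlinski08learning} allow arbitrary clicks in unconstrained lists, but compete with a $1 - 1 / e$ fraction of the optimum.

The closest results on robustness concern corrupted feedback. Xie \etal~\cite{xie25cascading} study unconstrained lists with the disjunctive objective, and bound the regret by a polynomial multiple of the amount of corruption. Xu and Li \cite{xu21simple} study corrupted semi-bandits. Their adversaries adapt over time, while ours is a fixed distribution. This makes our upper bounds easier and our lower bounds stronger. Xie \etal\ list the lower bound for their problem as unknown, apart from the linear one inherited from multi-armed bandits.

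In linear bandits, a misspecification error is amplified by roughly the square root of the dimension, unless the horizon is exponential \cite{du20good,lattimore20learning}. Corollary~\ref{cor:minimax} is a counterpart of that result. There the error at each action can be chosen freely. Here all errors must arise from one distribution over the weights. Chen \etal~\cite{chen21adversarial} prove regret $\Omega_K(\sqrt{L^K n})$ for adversarial combinatorial bandits with non-linear rewards, by making all suboptimal actions look alike. We follow that plan. Their hidden gap depends on $K$ in an unspecified way, and their feedback is not a cascade. The decoys in Lemma~\ref{lem:decoy} resemble the lower bound construction for latent MDPs of Kwon \etal~\cite{kwon21latent}. Used alone, they hide a gap of order $1 / K$ only.

Several of our tools are borrowed. Symmetric bivariate polynomials are standard in secret sharing, and correcting an approximate idempotent by a power series is standard in Banach algebras. Our use of Markov's inequality follows the polynomial method \cite{linial90approximate,nisan94degree}. Certifying a first moment by a second moment is the central idea of robust mean estimation \cite{diakonikolas16robust,lai16agnostic}.

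\section{Conclusions}

We determine how much a combinatorial cascading bandit loses when its weights are only approximately independent. The two objectives differ sharply. The disjunctive objective tolerates a constant amount of dependence on any feasible set, which agrees with the recommendation experiment of \cite{kveton15combinatorial}. At polynomial horizons, the conjunctive objective tolerates an amount of order $1 / \sqrt{K}$ on series networks and $1 / K$ in general.

For the set of all paths in a general network, our results place the worst-case factor on $\eta$ between $\sqrt{K}$ and $K$, and its order remains open. We also do not know whether Theorem~\ref{thm:lower} holds for growing $d$ when $L$ is polynomial in $K$.

\appendix

\section{Proof of Theorem~\ref{thm:conjunctive}}
\label{app:conjunctive}

We first take $b = 1$. In a phase with solution $A$, let $S_k = F(a_1, \dots, a_k)$, with $S_0 = 1$.

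\subsection{Confidence Intervals}
\label{app:confidence}

Condition on the history at the start of a phase. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart90tight}, the empirical values on the next $m$ weight vectors satisfy $\max_k |\hat{S}_k - S_k| \leq c_m$, except with probability $2 e^{-2 m c_m^2} = 2 n^{-3}$. There are at most $n^2$ pairs of a starting time and $m$. So all these bounds hold with probability at least $1 - 2 / n$, and their failure adds at most $2$ to the regret. We assume from now on that they hold. Then for every $u \in [0, 1]$,
\begin{equation}
  |(u \hat{S}_{k - 1} - \hat{S}_k) - (u S_{k - 1} - S_k)| \leq 2 c_m\,.
  \label{eq:concentration}
\end{equation}
The function $f((a_1, \dots, a_{k - 1}), w) (\bar{w}(a_k) - w(a_k))$ has mean zero under $Q$, and its values lie in an interval of length one. Hence $|\bar{w}(a_k) S_{k - 1} - S_k| \leq \eta$. Writing $z = U(a_k) - \bar{w}(a_k)$, we get
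\begin{equation}
  |\hat{S}_{k - 1} z - r_k| \leq \eta + 2 c_m\,.
  \label{eq:residual}
\end{equation}
We also use the telescoping identity
\begin{equation}
  f(A, U) - F(A) = \sum_{k = 1}^{|A|} (U(a_k) S_{k - 1} - S_k) \prod_{i > k} U(a_i)\,.
  \label{eq:telescope}
\end{equation}

\subsection{Counting Phases}

At an update, \eqref{eq:residual} gives $r_k / 2 \leq \hat{S}_{k - 1} z \leq 3 r_k / 2$. So $U(a_k)$ decreases by at least $z / 3$ and at most $z$. In particular, $U \geq \bar{w}$ at all times. An update also requires $z \geq r_k / 2 \geq 2 c_n \geq n^{-1 / 2}$. Therefore each item is updated $O(\log n)$ times, and the number of phases is $N = O(L \log n)$.

Suppose that a phase continues after step $m$. By \eqref{eq:concentration}, $U(a_k) S_{k - 1} - S_k \leq 2 \eta + 6 c_m$ for all $k$. Moreover, $F(A^\ast) \leq f(A^\ast, \bar{w}) + \eta \leq f(A, U) + \eta$. So \eqref{eq:telescope} gives $\Delta_A \leq 3 K \eta + 6 K c_m$, and we use this bound for step $m + 1$. In a phase of length $M$, the first step costs at most $1 \leq M c_M$, and $\sum_{m < M} c_m \leq 2 M c_M$. The phase thus costs at most
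\[
  3 K \eta M + 13 K M c_M = 3 K \eta M + 13 K \sqrt{1.5 M \log n}\,.
\]
We sum over the phases and use $\sum \sqrt{M} \leq \sqrt{N n}$. This proves the claim for $b = 1$.

For general $b$, there are at most $L^b$ distinct blocks, viewed as sets, and each solution has at most $\lceil K / b \rceil$ of them. The first block with zero weight is determined by $\mathbf{O}_t$. Assign the mean $f(B, \bar{w})$ to block $B$. The argument above uses independence under $Q$ only within a single solution, whose blocks are disjoint. So it applies without change.

\section{Proof of Theorem~\ref{thm:disjunctive}}
\label{app:disjunctive}

We work on the event of Appendix~\ref{app:confidence}, where \eqref{eq:concentration}--\eqref{eq:telescope} hold. At an update, $S_k \geq \theta$. Apply \eqref{eq:concentration} with $u = S_k / S_{k - 1}$. This gives $\hat{S}_{k - 1} (u - U(a_k)) \geq |r_k| - 2 c_m \geq |r_k| / 2$, so the updated weight is at most $u$. Hence Lemma~\ref{lem:optimism} applies at all times, and the solution $A$ of every phase has $f(A, U) \leq F(A^\ast) + 3 \theta$.

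Suppose that a phase continues after step $m$. If $\hat{S}_{|A|} < \theta + c_m$, then $\Delta_A \leq F(A) \leq \theta + 2 c_m$. Otherwise $\hat{S}_k \geq \theta + c_m$ for all $k$, and so $-r_k < 4 c_m$ for all $k$. Then \eqref{eq:concentration} and \eqref{eq:telescope} give $F(A) \leq f(A, U) + 6 K c_m$. In both cases, $\Delta_A \leq 3 \theta + 6 K c_m$. As before, a phase of length $M$ costs at most $3 \theta M + 13 K M c_M$.

Call a phase \emph{long} if $K c_M \leq \eta$, and \emph{short} otherwise. The long phases cost at most $(3 \theta + 13 \eta) n$ in total. At the update that ends a short phase, $\eta < K c_M \leq K |r_k| / 4$, and so \eqref{eq:residual} gives $\hat{S}_{k - 1} |z| \leq 2 K |r_k|$. This update therefore increases $z$ by at least
\[
  \max\{|z| / (4 K),\ n^{-1 / 2}\}\,.
\]
For a fixed item, $z$ never decreases and stays in $[-1, 1]$. There are $O(K \log n)$ such updates with $z \leq -n^{-1 / 2}$, at most two with $|z| < n^{-1 / 2}$, and $O(K \log n)$ with $z \geq n^{-1 / 2}$. So the number of short phases is $N = O(K L \log n)$. They cost at most $3 \theta n + 13 K \sqrt{1.5 N n \log n}$, and the claim follows.

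\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We define the feasible set in Appendix~\ref{app:set}. In Appendices~\ref{app:tests}--\ref{app:idempotent}, we build the shocks that hide one solution. In Appendix~\ref{app:finish}, we apply the following standard lemma.

\begin{lemma}
\label{lem:needle}
Let $(P_a)$ be a finite family of distributions, and let $\cN_a \subseteq \Theta$. Suppose that, under $P_a$, every $A \notin \cN_a$ has gap at least $\Delta$ and a feedback distribution that depends on neither $a$ nor $A$. Suppose also that each $A \in \Theta$ is in $\cN_a$ for at most a fraction $1 / (2 n)$ of the indices $a$. Then every agent has $R(n) \geq n \Delta / 2$ under some $P_a$.
\end{lemma}

\subsection{Feasible Set}
\label{app:set}

Let $\ell = \lfloor K / 2 \rfloor$, $s = 4 d - 1$, and $\delta = s / \ell$. Since $K \geq 1100 d$, we have $\delta \leq 1 / 136$. Let $q$ be the largest power of two with $K q^{4 d} \leq L$. From $L \geq (2 K)^{5 d}$, we get $q \geq K$, and then $L < K (2 q)^{4 d} \leq q^{8 d + 1}$.

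Fix distinct $\alpha_1, \dots, \alpha_\ell \in \mathbb{F}_q$. Let $\cX$ be the vector space of symmetric polynomials $x(\cdot, \cdot)$ over $\mathbb{F}_q$ of degree at most $s$ in each variable. The $i$-th \emph{row} of $x$ is the univariate polynomial $x_i = x(\alpha_i, \cdot)$. An item is a pair $(k, u)$, where $1 \leq k \leq 2 \ell$ and $u$ is a univariate polynomial of degree at most $s$. The feasible solutions are
\[
  A_x = \big(\underbrace{(1, x_1), \dots, (\ell, x_\ell)}_{\text{header}},\ \underbrace{(\ell + 1, x_1), \dots, (2 \ell, x_\ell)}_{\text{body}}\big)\,, \qquad x \in \cX\,.
\]
There are $2 \ell q^{s + 1} \leq L$ items. A nonzero $x$ has at most $s < \ell$ zero rows, so the solutions are distinct. Their number is
\[
  |\cX| = q^{(s + 1)(s + 2) / 2} = q^{8 d^2 + 2 d} \geq 2 L^d\,.
\]

We first hide the solution $A_0$. All quantities below are functions of $x$. Let $y_i = \I{x_i = 0}$. Let $N_i = \{j: x_i(\alpha_j) = 0\}$ if $x_i \neq 0$, and $N_i = \emptyset$ if $x_i = 0$. Then $N_i$ depends only on $x_i$, and $|N_i| \leq s$. Define
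\[
  G = \frac{1}{\ell} \sum_{i = 1}^\ell y_i\,, \qquad
  v_j = \frac{|N_j|}{\ell}\,, \qquad
  \mu_j = \frac{1}{\ell} \sum_{i = 1}^\ell \I{j \in N_i}\,.
\]
We have $G = 1$ at $x = 0$, and $G \leq \delta$ elsewhere. The matrix with entries $\I{x(\alpha_i, \alpha_j) = 0} = y_i + \I{j \in N_i}$ is symmetric. Its $j$-th row and $j$-th column have the same average, which means that
\begin{equation}
  y_j + v_j = G + \mu_j\,.
  \label{eq:symmetry}
\end{equation}

\subsection{Testing the Header}
\label{app:tests}

We say that $\psi: \cX \to \mathbb{R}^\ell$ is \emph{realizable at cost $m$} if there are a shock measure $\Lambda$ of total mass at most $m$ and constants $\kappa_1, \dots, \kappa_{2 \ell}$ such that, for all $x \in \cX$ and $j \leq \ell$,
\[
  h_j(\Lambda, A_x) = \kappa_j\,, \qquad h_{\ell + j}(\Lambda, A_x) = \kappa_{\ell + j} + \psi_j(x)\,.
\]
Hazards are linear in $\Lambda$. So a non-negative combination of realizable functions is realizable, at the same combination of the costs. Adding a constant vector to $\psi$ is free.

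A \emph{test of width $r$} is a function $\phi(x) = \prod_{i \in I} \phi_i(x_i)$, where $|I| = r$ and each $\phi_i$ takes values in $\{0, 1\}$. For a set $Y$ of body items, let $h^Y(x) \in \{0, 1\}^\ell$ indicate the body position where $Y$ first meets $A_x$. It is the zero vector if $Y$ does not meet $A_x$. We claim that
\begin{equation}
  \phi\, h^Y \text{ and } (1 - \phi)\, h^Y \text{ are realizable at cost } r + 1\,.
  \label{eq:branch}
\end{equation}
Apply Lemma~\ref{lem:decoy} to the header positions in $I$, with the sets $\{(i, u): \phi_i(u) = 0\}$. Give unit mass to each of $Z_0, \dots, Z_r$. The header hazard is then one on $I$ and zero elsewhere, whatever $x$ is. Exactly one of the sets misses the header, and it is $Z_0$ if and only if $\phi(x) = 1$. Adding $Y$ to $Z_0$ realizes $\phi h^Y$. Adding $Y$ to each of $Z_1, \dots, Z_r$ instead realizes $(1 - \phi) h^Y$.

For $g: \cX \to \mathbb{R}$, define
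\[
  \|g\| = \min \Big\{\sum_\phi |\beta_\phi| \, (1 + \mathrm{width}(\phi)) \ : \ g = \sum_\phi \beta_\phi \phi\Big\}\,,
\]
where the sums run over all tests. The indicator of each point of $\cX$ is a test, so this is a norm on a finite-dimensional space. The product of tests of widths $r$ and $r'$ is a test of width at most $r + r'$, and therefore $\|g g'\| \leq \|g\| \|g'\|$. A function of a single row with values in $[0, 1]$ is a convex combination of tests of width one, so its norm is at most $2$.

Let $\mathbf{e}_j$ be the $j$-th unit vector. If $Y$ consists of all items at position $\ell + j$, then $h^Y = \mathbf{e}_j$ is constant. By \eqref{eq:branch}, both $\phi \mathbf{e}_j$ and $-\phi \mathbf{e}_j$ are realizable at cost $r + 1$. It follows that, for every $g$ and $j$,
\begin{equation}
  g\, \mathbf{e}_j \text{ is realizable at cost } \|g\|\,.
  \label{eq:single}
\end{equation}

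\subsection{Sparse Hazards}

Realizing $\mu = (\mu_1, \dots, \mu_\ell)$ coordinate by coordinate would be too expensive. We now show that
\begin{equation}
  \mu \text{ is realizable at cost } 8 s\,.
  \label{eq:broadcast}
\end{equation}
Fix a row $i$, and let $J \subseteq \{1, \dots, \ell\}$ contain each index independently with probability $\rho = 1 / (2 s)$. Let
\[
  Y_J = \{(\ell + j, u): j \in J,\ u(\alpha_i) = 0\}\,.
\]
Suppose that $x_i \neq 0$. Since $x_j(\alpha_i) = x_i(\alpha_j)$, the set $Y_J$ meets $A_x$ exactly at the body positions in $J \cap N_i$.

Define $\phi_J = 0$ if $J \cap N_i = \emptyset$, which includes the case $x_i = 0$. Otherwise let $\phi_J = \frac{1}{2} (1 - \rho)^{-k}$, where $k$ is the number of elements of $N_i$ that are smaller than $\min(J \cap N_i)$. This is a function of $x_i$ alone. It takes values in $[0, 1]$, because $(1 - \rho)^k \geq 1 - \rho s = 1 / 2$. By \eqref{eq:branch}, $\phi_J h^{Y_J}$ is realizable at cost $2$.

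If $j \in N_i$ has $k$ smaller elements in $N_i$, then $j = \min(J \cap N_i)$ with probability $\rho (1 - \rho)^k$. Hence
\[
  \E_J \big[\phi_J h^{Y_J}_j\big] = \frac{\rho}{2} \I{j \in N_i} \qquad \text{for all $x$ and $j$.}
\]
We multiply by $2 / \rho = 4 s$ and average over $i$. This proves \eqref{eq:broadcast}.

\subsection{The Fraction of Zero Rows}
\label{app:idempotent}

Let $\Gamma = G - \I{x = 0}$. We show that
\begin{equation}
  \|\Gamma\| \leq 68 \delta\,.
  \label{eq:gamma}
\end{equation}
Square \eqref{eq:symmetry} and average over $j$. We have $y_j^2 = y_j$, $y_j v_j = 0$, and $\sum_j \mu_j = \sum_j v_j$. Therefore
\begin{equation}
  G - G^2 = \frac{2 G}{\ell} \sum_j v_j + \frac{1}{\ell^3} \sum_{i, k} |N_i \cap N_k| - \frac{1}{\ell} \sum_j v_j^2\,.
  \label{eq:quadratic}
\end{equation}
Each of $y_j$, $v_j / \delta$, and $v_j^2 / \delta$ is a function of one row with values in $[0, 1]$. So $\|G\| \leq 2$, the first term on the right of \eqref{eq:quadratic} has norm at most $8 \delta$, and the last has norm at most $2 \delta$.

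For the middle term, we use Grothendieck's inequality, whose constant is less than $2$ \cite{krivine79constantes}. In its dual form, it states the following. If $(\xi_u)$ and $(\zeta_{u'})$ are finite families of real vectors of Euclidean length at most one, then there are random signs $(\sigma_u)$ and $(\tau_{u'})$, jointly distributed, such that $\langle \xi_u, \zeta_{u'} \rangle = 2 \E[\sigma_u \tau_{u'}]$ for all $u$ and $u'$.

The indicator vectors of $N_i$ and $N_k$ have length at most $\sqrt{s}$, and they depend only on $x_i$ and $x_k$, respectively. Thus $|N_i \cap N_k| = 2 s \E[\sigma_{x_i} \tau_{x_k}]$. For fixed signs, $\sigma_{x_i} \tau_{x_k}$ is a signed sum of four tests of width at most two, so its norm is at most $12$. The middle term of \eqref{eq:quadratic} therefore has norm at most $24 \delta$. Altogether,
\[
  \|G - G^2\| \leq 34 \delta \leq 1 / 4\,.
\]

Let $H(t) = (1 - \sqrt{1 - 4 t}) / 2 = t + t^2 + 2 t^3 + 5 t^4 + \cdots$. This series has non-negative coefficients. It converges on $[0, 1 / 4]$, where $H(t) \leq 2 t$. Pointwise, $H(G - G^2) = \min\{G, 1 - G\}$. This equals $\Gamma$, because $G = 1$ at $x = 0$ and $G \leq 1 / 2$ elsewhere. Since the norm is submultiplicative,
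\[
  \|\Gamma\| \leq H(\|G - G^2\|) \leq 68 \delta\,.
\]

\subsection{Hard Distributions}
\label{app:finish}

\paragraph{Conjunctive objective.} Let $\psi_j = \mu_j + \Gamma - v_j$. By \eqref{eq:symmetry}, $\psi_j = y_j$ when $x \neq 0$. At $x = 0$, all three terms vanish and $\psi_j = 0$. By \eqref{eq:single}, \eqref{eq:broadcast}, and \eqref{eq:gamma}, $\psi$ is realizable at cost
\[
  8 s + \ell (68 \delta + 2 \delta) = 78 s\,.
\]
Let $\Lambda$ and $\kappa$ realize it, and let $p = \eta / (78 s)$. Let $\Lambda_0$ put mass $p$ on each singleton $\{(\ell + j, u)\}$ with $u \neq 0$. Then $P_0 = P_{\Lambda_0 + p \Lambda}$ is in $\cP_\eta$. The hazard of $A_x$ at header position $j$ is $p \kappa_j$. At position $\ell + j$, it is
\[
  p (\kappa_{\ell + j} + 1 - y_j + \psi_j) =
  \begin{cases}
    p (\kappa_{\ell + j} + 1) & \text{if } x \neq 0\,, \\
    p \kappa_{\ell + j} & \text{if } x = 0\,.
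  \end{cases}
\]
By \eqref{eq:hazard}, all $A_x$ with $x \neq 0$ have the same feedback distribution, and $F(A_x) = e^{-p \ell} F(A_0)$. Only the sets of $p \Lambda$ can meet $A_0$, so $F(A_0) \geq e^{-\eta} \geq 1 - \eta$. Finally, $p \ell \geq \eta (K - 1) / (624 d) \geq \eta K / (625 d)$. The gap of every $A_x \neq A_0$ is thus at least $e^{-\eta} (1 - e^{-p \ell}) \geq c \min\{1, \eta K / d\}$.

For $a \in \cX$, consider the permutation of items that maps $(i, u)$ to $(i, u + a_i)$ and $(\ell + i, u)$ to $(\ell + i, u + a_i)$. It maps $A_x$ to $A_{x + a}$. Let $P_a \in \cP_\eta$ be the image of $P_0$ under it. Since $|\cX| \geq 2 n$, Lemma~\ref{lem:needle} applies with $\cN_a = \{A_a\}$. This proves (a).

\paragraph{Disjunctive objective.} We have $\|\I{x = 0}\| = \|G - \Gamma\| \leq 3$. By \eqref{eq:single}, some $\Lambda$ realizes $\I{x = 0} \mathbf{e}_\ell$ at cost $3$. Let $P_0 = P_{\eta \Lambda / 3} \in \cP_\eta$. All $A_x$ with $x \neq 0$ have the same feedback distribution and satisfy $F(A_x) \geq e^{-\eta}$, while $F(A_0) = e^{-\eta / 3} F(A_x)$. So their gap is at least $c \eta$. We translate as above and apply Lemma~\ref{lem:needle}. This proves (b).

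\section{Proof of Theorem~\ref{thm:series}}
\label{app:series}

We call a link \emph{up} if its weight is one, and \emph{down} otherwise.

\subsection{Gradient with a Curvature Bonus}

Let $\eps = \eta \sqrt{K} + \sqrt{\eta}$. Let $\pi$ be a distribution over paths, and let $\mathbf{b}$ be a random path whose links are drawn independently from the marginals of $\pi$. Fix $0 \leq k \leq K$ and a path $a$. Form a mixed path by using $a_i$ with probability $t$ and $\mathbf{b}_i$ otherwise, independently at each stage. Let $\Phi_k(t)$ be the probability under $P$ that its first $k$ links are up. This is a polynomial in $t$. Let $D_1(a)$ and $D_2(a)$ be its coefficients of $t$ and $t^2$, and define the \emph{gain}
\[
  g_k(a) = D_1(a) + \sqrt{2 \eta \max\{D_2(a), 0\}}\,.
\]
Let $a^\ast$ be a path that maximizes $\bar{w}$ at every stage. Let $\Phi_k^\ast$ be the polynomial $\Phi_k$ for $a = a^\ast$, computed under $Q$ instead of $P$. We claim that
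\begin{equation}
  \E_{a \sim \pi}\, g_k(a) \leq 3 \eps\,, \qquad g_k(a^\ast) \geq (\Phi_k^\ast)'(0) - 4 \eps\,.
  \label{eq:gain}
\end{equation}

Among the first $k$ stages, let $I$ and $J$ count the links of $\mathbf{b}$ and $a$, respectively, that are down. Let $\chi$ indicate that in none of these stages both links are down. Then $\Phi_k(t) = \E_P[\chi t^I (1 - t)^J]$, and so
\begin{align*}
  D_1(a) & = \E_P\big[\chi \I{I = 1} - J \I{I = 0}\big]\,, \\
  D_2(a) & = \E_P\big[\tbinom{J}{2} \I{I = 0} - \chi J \I{I = 1} + \chi \I{I = 2}\big]\,.
\end{align*}
Here and below, all integrals also average over $\mathbf{b}$. Let $\lambda = \E_Q I$ and $\lambda_a = \E_Q J$. Then $\E_{a \sim \pi} \lambda_a = \lambda$ and $\lambda_{a^\ast} \leq \lambda$. Under $Q$, the stages are independent, so $I = 0$ has probability at most $e^{-\lambda}$ and $I = 1$ has probability at most $\lambda e^{1 - \lambda}$. Given that $\mathbf{b}_i$ is up, $a_i$ is down with probability at most $1 - \bar{w}(a_i)$. Therefore
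\begin{equation}
  \E_Q\big[\tbinom{J}{2} \I{I = 0}\big] \leq \tfrac{1}{2} \lambda_a^2 e^{-\lambda}\,, \qquad
  \E_Q[\chi J \I{I = 1}] \leq \lambda_a \lambda e^{1 - \lambda}\,.
  \label{eq:clean}
\end{equation}

We prove the first claim in \eqref{eq:gain}. The coefficient $D_1(a)$ is the sum over $i \leq k$ of the effects of replacing $\mathbf{b}_i$ by $a_i$. These links have the same distribution when $a \sim \pi$, so $\E_{a \sim \pi} D_1(a) = 0$. By $P \leq Q + \nu^+$ and \eqref{eq:clean},
\[
  D_2(a) \leq 1 + \lambda_a^2 e^{-\lambda} + K \int J \I{I = 0} \, d \nu^+\,.
\]
For fixed weights, $\E_{a \sim \pi} J$ and $\E_{\mathbf{b}} I$ have a common value $m$, and $I = 0$ has probability at most $e^{-m}$. Since $m e^{-m} \leq 1$, the integral is at most $\eta$ on average over $a \sim \pi$. The square root is subadditive and concave, and $\lambda e^{-\lambda / 2} \leq 1$. So $\E_{a \sim \pi} g_k(a) \leq \sqrt{2 \eta} (2 + \sqrt{\eta K}) \leq 3 \eps$.

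For the second claim, let $a = a^\ast$ and $V = \int \max\{J - 1, 0\} \I{I = 0} \, d \nu^+$. By $P \geq \nu^+$ and the Cauchy--Schwarz inequality, $\E_P[\binom{J}{2} \I{I = 0}] \geq V^2 / (2 \eta)$. By \eqref{eq:clean} and $\lambda^2 e^{1 - \lambda} \leq 2$, we have $\E_P[\chi J \I{I = 1}] \leq 2 + \eta K$. Hence $D_2(a^\ast) \geq V^2 / (2 \eta) - 2 - \eta K$, which gives
\[
  V \leq \sqrt{2 \eta \max\{D_2(a^\ast), 0\}} + 2 \eps\,.
\]
On the other hand, \eqref{eq:decomposition} gives $D_1(a^\ast) \geq (\Phi_k^\ast)'(0) - V - 2 \eta$. Since $\eta \leq \eps$, the second claim follows.

\subsection{Upper Bound}

The agent runs exponential weights \cite{freund97decision} over all paths for $T$ rounds. Let $\pi$ be its distribution in the current round. The agent plays $\mathbf{b}$, and also each variant of $\mathbf{b}$ with at most two stages fixed to given links. It repeats each of these until the probability that each prefix is up is known within $\eta / (2 K^2)$. The coefficients $D_1(a)$ and $D_2(a)$ are signed sums of at most $2 K^2$ such probabilities. So the agent obtains estimates $\hat{\Phi}_k$ of $\Phi_k(0)$ within $\eta$, and $\hat{g}_k(a)$ of $g_k(a)$ within $3 \eta$, for all $k$ and $a$. We assume for now that all estimates are this accurate.

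Let $v = \hat{\Phi}_K + 30 \eps$. If $v > 1$, the agent commits to $\mathbf{b}$, whose expected gap is at most $31 \eps$. Otherwise $\hat{\Phi}_0 = 1 \geq v \geq \hat{\Phi}_K$, and there are $k \geq 1$ and $\gamma \in [0, 1]$ with $(1 - \gamma) \hat{\Phi}_{k - 1} + \gamma \hat{\Phi}_k = v$. The agent passes the gains $(1 - \gamma) \hat{g}_{k - 1} + \gamma \hat{g}_k$ to exponential weights. After $T$ rounds, it commits to the random path $\mathbf{b}$ of the round with the largest $\hat{\Phi}_K$.

Consider a round where the expected gap of $\mathbf{b}$ exceeds $60 \eps$, and let $\Phi = (1 - \gamma) \Phi_{k - 1}^\ast + \gamma \Phi_k^\ast$. Then $|\Phi(0) - v| \leq 2 \eta$, and $\Phi(1) \geq f(a^\ast, \bar{w}) \geq F(A^\ast) - \eta \geq v + 30 \eps - 2 \eta$. So $\Phi(0) \geq 26 \eps$ and $\Phi(1) \geq \Phi(0) + 26 \eps$. The polynomial $\Phi$ is a product of positive affine functions on $[0, 1]$, and hence $\log \Phi$ is concave. Since $u \log(1 + 26 \eps / u)$ increases with $u$,
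\[
  \Phi'(0) \geq \Phi(0) \log \frac{\Phi(1)}{\Phi(0)} \geq 26 \eps \log 2 \geq 18 \eps\,.
\]
By \eqref{eq:gain}, the gain passed for $a^\ast$ is at least $11 \eps$, while the average gain under $\pi$ is at most $6 \eps$.

The gains are $O(K)$ in absolute value and there are at most $L^K$ paths. So the regret of exponential weights is $O(K \sqrt{T K \log L})$. This is less than $5 \eps T$ for $T = \lceil C K^3 \eta^{-2} \log(2 L) \rceil$. Some round therefore has expected gap at most $60 \eps$, and the path that the agent commits to has expected gap at most $62 \eps$.

By Hoeffding's inequality, $O(L^2 K^4 \eta^{-2} \log(n L T))$ steps per round make all estimates accurate with probability at least $1 - 1 / n$. Since $K \leq L$, exploration takes at most $(L / \eta)^C \log n$ steps. This proves (a).

\subsection{Lower Bound}

Let $D = 2 d$, so that $\sqrt{K} \geq 8 D$. Fix a path $a$. For a path $A$, let $s_k$ be the number of its first $k$ links that belong to $a$. In this section, we say that a function $\psi$ on the non-negative integers is \emph{realizable at cost $m$} if some shock measure $\Lambda$ of mass at most $m$ satisfies $\sum_{j \leq k} h_j(\Lambda, A) = \kappa_k + \psi(s_k)$ for all $A$ and $k$, where the $\kappa_k$ are constants.

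Let $r_s(\rho) = (1 - (1 - \rho)^s) / \rho$. This is a polynomial in $\rho$ of degree at most $s$, with $r_s(0) = s$. For $\rho > 0$, let $Z$ contain each link of $a$ independently with probability $\rho$. The distribution of $Z$, viewed as a shock measure of mass one, realizes $s \mapsto \rho r_s(\rho)$. Now apply Lemma~\ref{lem:decoy} with the singletons of $Z$ as the sets $T_j$. Then $Z_0 = Z$, and the hazards of $Z_1, \dots, Z_{|Z|}$ add up to constants minus those of $Z$. Since $\E |Z| = \rho K$, the function $s \mapsto -\rho r_s(\rho)$ is realizable at cost $\rho K$. In summary,
\begin{equation}
  s \mapsto r_s(\rho) \text{ costs at most } 1 / \rho\,, \qquad s \mapsto -r_s(\rho) \text{ costs at most } K\,.
  \label{eq:series cost}
\end{equation}

Markov's inequality \cite{borwein95polynomials} states that $\max_{[0, 1]} |r'| \leq 2 D^2 \max_{[0, 1]} |r|$ for every polynomial $r$ of degree at most $D$. Since $2 D^2 / K \leq 1 / 2$, it gives $\max_{[0, 1]} |r| \leq 2 \max_{[1 / K, 1]} |r|$. With $\rho_0 = 1 / (2 D \sqrt{K})$, it further gives
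\[
  |r(0) - r(\rho_0)| \leq 4 D^2 \rho_0 \max_{[1 / K, 1]} |r|\,.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[1 / K, 1]$, of total variation at most $4 D^2 \rho_0$, such that $r(0) = r(\rho_0) + \int r \, d \omega$ for all these polynomials. Let $\psi(s) = r_s(\rho_0) + \int r_s \, d \omega$. Then $\psi(s) = s$ for $s \leq D$. By \eqref{eq:series cost}, some $\Lambda$ realizes $\psi$ at cost
\[
  1 / \rho_0 + 4 K D^2 \rho_0 = 4 D \sqrt{K}\,.
\]
Its constants $\kappa_k$ are non-negative, because they are the cumulative hazards of a path that is disjoint from $a$.

Let $p = \eta / (4 D \sqrt{K})$, let $\Lambda_0$ put mass $p$ on each singleton outside of $a$, and let $P_a = P_{\Lambda_0 + p \Lambda} \in \cP_\eta$. Let $\cN_a$ be the set of paths that share more than $D$ links with $a$. For $A \notin \cN_a$, the first $k$ hazards add up to
\[
  p (k - s_k) + p (\kappa_k + s_k) = p (k + \kappa_k)\,.
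\]
We obtain the distributions for all other choices of $a$ by relabeling the links within each stage, so this value depends on neither $A$ nor $a$. We have $F(A) \leq e^{-p K}$ and $F(a) \geq e^{-\eta}$, with $p K = \eta \sqrt{K} / (4 D) \geq 2 \eta$. So the gap of $A$ is at least
\[
  e^{-\eta} (1 - e^{-p K / 2}) \geq c \min\{1, \eta \sqrt{K} / d\}\,.
\]
Since $L = K q$ and $q \geq K^3$, we have $K / q \leq L^{-1 / 2}$. A fixed path is therefore in $\cN_a$ for at most a fraction $(K / q)^{D + 1} \leq L^{-d - 1 / 2} \leq 1 / (2 n)$ of the paths $a$. Lemma~\ref{lem:needle} now proves (b).

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
Let $g = \max\{\theta, F(A^\ast)\}$ and $\xi_e = \eta (1 - \bar{w}(e)) + \nu^-(w(e) = 0)$. Consider an item $e$ with $U(e) > 0$ and its prefix $(B, e)$, and let $u = F(B \cup \{e\}) / F(B)$. On a prefix of a feasible solution, $F$ is at least $F(A^\ast)$. So $F(B \cup \{e\}) \geq g$. By \eqref{eq:decomposition} and the independence under $Q$,
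\[
  F(B \cup \{e\}) - \bar{w}(e) F(B) = \int f(B, w) (w(e) - \bar{w}(e)) \, d(\nu^+ - \nu^-) \leq \xi_e\,.
\]
Dividing by $F(B) \geq g / u$ gives $u - \bar{w}(e) \leq u \xi_e / g$. Since $0 \leq U(e) \leq u$, we get
\begin{equation}
  U(e) (1 - \xi_e / g) \leq \bar{w}(e)\,.
  \label{eq:item bias}
\end{equation}
This inequality is also true when $U(e) = 0$.

Let $\beta = 1 + \log(1 / \eta)$, so that $\theta = 10 \eta \beta$. Let $B^\ast$ be the shortest prefix of $A^\ast$ with $f(B^\ast, \bar{w}) \leq \eta$, or $A^\ast$ itself if there is none. Then $f(B^\ast, \bar{w}) \leq g + \eta$. The product of $\bar{w}$ over $B^\ast$ without its last item exceeds $\eta$, and so $\sum_{e \in B^\ast} (1 - \bar{w}(e)) \leq \beta$.

Let $N$ be the number of zeros in $B^\ast$. By independence, $\E_Q \exp(N) \leq \exp(2 \beta)$. From $N \leq 3 \beta + \exp(N - 3 \beta)$ and $\nu^- \leq Q$, we get $\int N \, d \nu^- \leq 3 \eta \beta + \exp(-\beta) \leq 4 \eta \beta$. Therefore $\sum_{e \in B^\ast} \xi_e \leq 5 \eta \beta = \theta / 2$, and
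\[
  \prod_{e \in B^\ast} (1 - \xi_e / g) \geq 1 - \frac{\theta}{2 g} \geq \frac{1}{1 + \theta / g}\,.
\]
We multiply \eqref{eq:item bias} over $e \in B^\ast$ and conclude that
\[
  f(A^\ast, U) \leq f(B^\ast, U) \leq (g + \eta)(1 + \theta / g) \leq g + \theta + 2 \eta \leq F(A^\ast) + 3 \theta\,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
We show by induction on $j$ that exactly one of $Z_0, \dots, Z_j$ does not meet $A$ at the positions $i_1, \dots, i_j$. This is clear for $j = 0$. For $j \geq 1$, only two sets can first meet $A$ at position $i_j$. One is the survivor among $Z_0, \dots, Z_{j - 1}$, whose items at this position are $T_j$. The other is $Z_j$, whose items there are $E_{i_j} \setminus T_j$. Exactly one of the two contains the item of $A$, and the other one is the new survivor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Run the agent on i.i.d.\ feedback from the common distribution, and draw $a$ uniformly and independently. By the union bound, none of the $n$ chosen solutions is in $\cN_a$ with probability at least $1 / 2$. So this also holds for some fixed $a$. Every history that avoids $\cN_a$ has the same probability in this experiment as under $P_a$, and its gaps add up to at least $n \Delta$.
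\end{proof}

\end{document}
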